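\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{natbib}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Id}{\mathrm{Id}}

\title{\bf The optimal weight function in Fourier-type\\ monitoring for strict stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monitoring procedures based on the empirical characteristic function depend on a weight function, and it has been asked whether some weight is optimal. We determine, with its exact constant, the minimax delay for detecting a small change of Sobolev smoothness $\beta>m/2$ in the $m$-dimensional distribution of a time series. The delay is attained by L2-type statistics with weight $(1-\|u/U\|^{2\beta})_+$, and $\beta$ and $U$ can be left to the data at no first-order cost. The upper bound holds for geometrically mixing series of unknown law. The lower bound holds for all stopping rules, even when the pre-change law is a known Markov chain.
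\end{abstract}

\section{Introduction}

Strict stationarity concerns entire joint distributions, so a procedure that monitors it must compare distributions and not only moments. In the framework of \citet{chu96}, \citet{lee19} do this through a weighted L2 distance between empirical characteristic functions (ECFs) of $m$ consecutive observations. Such a distance is also a maximum mean discrepancy with a translation invariant kernel. Those authors ask whether some weight function is optimal, and leave the question open. From numerical experience they expect that, as in kernel smoothing, the scale of the weight matters more than its shape.

Earlier work on the choice of weight mostly concerns independent data and fixed sample sizes. \citet{tenreiro09} studies the scale of the Gaussian weight in tests of normality. \citet{li24} and \citet{schrab23} show that suitably scaled kernels attain minimax \emph{rates}. Rates do not distinguish between the usual shapes, for which exact constants are needed. These are known in Gaussian white noise, where \citet{ermakov90} found the minimax quadratic test; see also \citet{ingster03}. The shape that we use is the analogue of Ermakov's coefficients. In that model, not knowing the smoothness costs an unbounded factor \citep{spokoiny96}.

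In sequential detection, exact first-order delays are classical for parametric alternatives \citep{lorden71,lai98}. \citet{xie21} optimize the weights of an $\ell_2$ statistic for discrete distributions. For time series, \citet{kutta25} obtain short delays for changes in the mean, \citet{boniece26} bound the order of the delay of kernel-based monitors, and \citet{zhang26} give a self-normalized kernel monitor. These time series results do not identify an optimal kernel, or an exact delay which no other procedure can improve.

We give both. Suppose that the $m$-dimensional density changes by at least $\rho$ in L2, where $\rho\to0$, and that the change lies in a Sobolev ball of order $\beta>m/2$. We find the minimax delay $d_T$ to first order, and show that it is attained by ECF statistics with weight
\begin{equation}\label{opt}
w_{\beta,U}(u)=\bigl(1-\|u/U\|^{2\beta}\bigr)_+ .
\end{equation}
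Thus \eqref{opt} is best among weight functions, and no procedure of any other form is faster in the worst case. The formula for $d_T$ joins two regimes. For larger changes, $d_T$ is proportional to $\rho^{-2}\log T$, where $T$ is the training size, and it depends on the serial dependence. For smaller changes it is of order $\rho^{-2-m/(2\beta)}\sqrt{\log T}$, and it depends on the pre-change law only through the L2 norm of the $m$-dimensional density. The same shape \eqref{opt} is optimal in both regimes and between them. One stopping rule comes arbitrarily close to $d_T$ without knowing $\beta$, $\rho$ or the law of the series.

Section 2 introduces the statistics and Section 3 the stopping rule. Section 4 states the results, and Section 5 applies them to the Gaussian weight. Section 6 concludes. Proofs are in the Appendix.

\section{ECF statistics}

Fix $m\ge1$. Let $\{X_t\}_{t\ge2-m}$ be a real time series and put $\Upsilon_t=(X_{t-m+1},\dots,X_t)'$. The training data are $\Upsilon_1,\dots,\Upsilon_T$. The hypotheses are as follows.
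\begin{description}
\item[${\cal H}_0$:] The series is strictly stationary with unknown law $P$, and $\Upsilon_t$ has density $f$.
\item[${\cal H}_1$:] The series follows $P$ up to an unknown time $t_0\ge T$, and $\{X_t\}_{t>t_0}$ is strictly stationary with $m$-dimensional density $f+\delta$.
\end{description}
The law $P$ is fixed, whereas $t_0$ and $\delta$ may depend on $T$.

Write $d\nu=(2\pi)^{-m}du$ and $\hat\delta(u)=\int e^{iu'x}\delta(x)dx$, so that $\int|\hat\delta|^2d\nu=\|\delta\|_2^2$. For $t\ge T+n$ we compare the latest $n$ vectors with the training data through
\[
D_{t,n}(w)=\int|\widehat\psi_{t,n}-\widehat\psi_{T,T}|^2w\,d\nu,\qquad
\widehat\psi_{t,n}(u)=\frac1n\sum_{j=t-n+1}^te^{iu'\Upsilon_j}.
\]
After a change this estimates $\|\delta\|_w^2=\int|\hat\delta|^2w\,d\nu$. It is computed from the numbers $W(\Upsilon_j-\Upsilon_k)$, where $W(x)=\int\cos(u'x)w\,d\nu$. For example, \eqref{opt} with $m=\beta=1$ gives $W(x)=2U(\sin y-y\cos y)/(\pi y^3)$ with $y=Ux$.

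A \emph{shape} is an even function $w_0:\R^m\to[0,1]$ with $w_0(0)=1$ that vanishes outside the unit ball and has Lipschitz constant at most $K_0$. Here $K_0$ is fixed but arbitrarily large. A \emph{weight with cut-off $U$} is a function $w=w_0(\cdot/U)$. We put $N=U^m$, so that $W(0)\asymp\int w^2d\nu\asymp N$.

\section{Detector statistics and stopping rule}

The detector is
\[
\Delta_{t,n}(w)=\frac{nT}{n+T}D_{t,n}(w)-W(0).
\]
Its critical value depends on $f$ and on the largest long-run variance
\[
\lambda=\sup_{\|\phi\|_2=1}\sigma^2(\phi),\qquad
\sigma^2(\phi)=\sum_{h\in\mathbb Z}\Cov_P\{\phi(\Upsilon_0),\phi(\Upsilon_h)\}.
\]
Under the conditions of Section 4, $\|f\|_\infty\le\lambda<\infty$. For a function $F(x,u)$ with values in $[0,1)$ let
\[
\Lambda(F)=\iint\{-\log(1-F)-F\}\,dx\,d\nu=\sum_{k\ge2}\frac1k\iint F^k\,dx\,d\nu .
\]
Writing $wf$ for $w(u)f(x)$, define
\begin{equation}\label{crit}
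c(w,\ell)=\inf_{0<\theta<1/\lambda}\frac{2\ell+\Lambda(\theta wf)}{\theta}.
\end{equation}
This will be the critical value at level $e^{-\ell}$. Its order is $\gamma=\ell+\sqrt{N\ell}$.

We estimate $\lambda$ and $f$ from the training data. Let $\hat\lambda$ be the norm of the integral operator on $L^2(\{\|u\|\le\log T\},\nu)$ whose kernel is the sum, over $|h|\le\log T$, of the sample covariances of $e^{iu'\Upsilon_j}$ and $e^{iv'\Upsilon_{j+h}}$. Let $\tilde f$ be the inverse Fourier transform of $\widehat\psi_{T,T}(u)1\{\|u\|\le\log T\}$, clipped to $[0,\hat\lambda]$. Let $\hat c$ be \eqref{crit} computed with $\hat\lambda$ and $\tilde f$.

Call $(n,U,\ell)$ \emph{regular} if
\begin{equation}\label{reg}
\begin{gathered}
U\ge\log\log T,\qquad N\gamma\log^{10}n\le n\le Te^{-\sqrt{\log T}},\\
\ell\ge\sqrt{\log T},\qquad \ell\log n\ge\log T .
\end{gathered}
\end{equation}
For large $n$ and $\ell=\log(t/n)$ with $t\ge T$, the second line follows from the first.

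Choose $\eps\in(0,1)$ and a dictionary of $O(\log T)$ shapes. The \emph{grid} consists of the pairs $(n,w)$ where $n=\lceil e^{k/\log T}\rceil$ and $w$ has a shape from the dictionary and cut-off $U=e^{l/\log T}$, for $k,l\in\mathbb N$. A pair is \emph{active} at time $t\ge T+n$ if $\lceil n/\log T\rceil$ divides $t$ and $(n,U,\log(t/n))$ is regular. The open-end stopping rule is
\begin{equation}\label{rule}
\tau=\inf\bigl\{t:\ \Delta_{t,n}(w)>(1+\eps)\,\hat c\bigl(w,\log(t/n)\bigr)\text{ for some active }(n,w)\bigr\}.
\end{equation}
Letting the level depend on the window length follows the practice of multiscale testing \citep{duembgen01}.

\section{Asymptotics}

Limits are taken as $T\to\infty$. For a fixed constant $K$, we impose the following conditions on $P$ and on the observed series.
\begin{description}
\item[(A1)] The strong mixing coefficients satisfy $\alpha(k)\le Ke^{-k/K}$.
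\item[(A2)] Given the past, each $X_t$ has a conditional density bounded by $K$.
\item[(A3)] $E|X_t|^{1/K}\le K$ for all $t$.
\end{description}
These cover geometrically ergodic ARMA and GARCH processes with bounded innovation density, and they allow very heavy tails.

\medskip
{\bf Lemma 1}. {\it Assume (A1)--(A3). The following hold uniformly over regular $(n,U,\ell)$, weights $w$ with cut-off $U$, times $t\ge T+n$ and alternatives.

(a) Under ${\cal H}_0$, for each $\eta\in(0,1)$ and all large $T$,
\[
\Pr\{\Delta_{t,n}(w)>(1+\eta)c(w,\ell)\}\le e^{-(1+\eta/2)\ell}.
\]

(b) Under ${\cal H}_1$, if $t\ge t_0+n+m-1$ and $n\|\delta\|_w^2\ge c(w,\ell)$, then $\Delta_{t,n}(w)/(n\|\delta\|_w^2)\to1$ in probability.}

\medskip
The first theorem gives the delay that each weight guarantees against each change. The rule enjoys all these guarantees at once, and no smoothness is assumed.

\medskip
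{\bf Theorem 1}. {\it Assume (A1)--(A3).

(a) Under ${\cal H}_0$, $\Pr(\tau<\infty)\to0$.

(b) Under ${\cal H}_1$, let $(n,w)$ be in the grid and put $\ell=\log(2t_0/n)$. If $(n,U,\ell)$ is regular and $n\|\delta\|_w^2\ge(1+2\eps)c(w,\ell)$, then
\[
\Pr(t_0<\tau\le t_0+n+n/\log T+m)\to1,
\]
uniformly over all such alternatives and pairs.}

\medskip
Now fix $\beta>m/2$, $R>0$ and $L>0$. Let $\rho=\rho_T$ satisfy
\begin{equation}\label{range}
T^{-a}\le\rho\le(\log T)^{-a'}\qquad\text{for some }a<\frac{2\beta}{4\beta+m},\quad a'>0 .
\end{equation}
The exponent $2\beta/(4\beta+m)$ is that of the minimax testing rate for $T$ observations. Let ${\cal A}_T$ be the set of alternatives satisfying (A1)--(A3) and
\begin{equation}\label{class}
T\le t_0\le(L+1)T,\qquad \|\delta\|_2\ge\rho,\qquad
|\delta|_\beta^2:=\int\|u\|^{2\beta}|\hat\delta|^2d\nu\le R^2 .
\end{equation}
Define
\begin{equation}\label{delay}
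d(\ell)=\inf_{U>(R/\rho)^{1/\beta}}\frac{c(w_{\beta,U},\ell)}{\rho^2-R^2U^{-2\beta}},\qquad
\ell_T=\log\bigl(T\rho^{2+m/(2\beta)}\bigr),\qquad d_T=d(\ell_T).
\end{equation}
By \eqref{range}, $\ell_T\asymp\log T$. The lower bound uses one more condition.
\begin{description}
\item[(A4)] $P$ is a Markov chain of order $m-1$ (independent if $m=1$) on an open set $O\subset\R$. The density $f_1$ of $X_t$ and the density $f$ are positive and continuous on $O$ and $O^m$, and $f(x)/\prod_if_1(x_i)$ is bounded away from $0$ and $\infty$ on $O^m$.
\end{description}

{\bf Theorem 2}. {\it Assume (A1)--(A3) and \eqref{range}, and let $\eps\in(0,1)$.

(a) Let the dictionary contain the shapes $w_{b,1}$ for all multiples $b$ of $1/\log T$ in $(m/2,\bar\beta]$, where $\bar\beta>\beta$. Then the rule \eqref{rule} satisfies
\[
\inf_{{\cal A}_T}\Pr\{t_0<\tau\le t_0+(1+3\eps)d_T\}\to1 .
\]

(b) Suppose that (A4) holds and that $K$ exceeds a constant depending only on $P$. Then every sequence of stopping times $\tau_T$, even one that depends on $P$, $\beta$, $R$ and $\rho$, satisfies
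\[
\inf_{{\cal A}_T}\Pr\{t_0<\tau_T\le t_0+(1-\eps)d_T\}\to0 .
\]}

The delay has a closed form at both ends of the range. Let $v_m$ be the volume of the unit ball.

\medskip
{\bf Corollary 1}. {\it (a) If $\rho^{-m/\beta}/\log T\to0$, then $d_T\sim2\lambda\rho^{-2}\log T$.

(b) If $\rho^{-m/\beta}/\log T\to\infty$, then
\[
d_T\sim\frac{\|f\|_2}{\rho^2}\left\{2\ell_T\,\frac{m+4\beta}{m+2\beta}\,\frac{v_mU_*^m}{(2\pi)^m}\right\}^{1/2},
\qquad U_*^{2\beta}=\Bigl(1+\frac{4\beta}m\Bigr)\frac{R^2}{\rho^2}.
\]}

{\bf Remark 1}. The noise in the data varies with $f(x)$, so it may be surprising that a translation invariant statistic is optimal. The reason is that the hardest change adapts to $f$. If it puts energy $s(x,u)$ at position $x$ and frequency $u$, the likelihood ratio weights that point by $1/f-1/(f+s)$. The constraints \eqref{class} do not involve $x$, and the Lagrange conditions force this expression to be a multiple of \eqref{opt}. For larger changes, part of the energy moves to a single smooth direction with long-run variance close to $\lambda$. A similar role of an extreme eigenvalue is known for Gaussian quadratic forms \citep{bercu97}.

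{\bf Remark 2}. Monitoring already involves about $T/d_T$ comparisons, so a logarithmic number of weights adds nothing to first order. The same applies to the order $m$. Finitely many orders can be run in parallel, and Theorem 1 still holds for each of them.

{\bf Remark 3}. Theorem 2(b) is proved only under (A4). In the regime of Corollary 1(b), however, $d_T$ depends on $P$ only through $f$ to first order, and every stationary $m$-dimensional density belongs to a Markov chain of order $m-1$. So for $f$ as in (A4), the delay in Corollary 1(b) is the best that can be guaranteed for all pre-change laws with that density, Markov or not.

\section{The Gaussian weight function}

Theorem 1 also bounds the loss from the customary weight $e^{-a\|u\|^2}$. Consider the regime of Corollary 1(b), with $\beta\ge1$, and put $V=(R/\rho)^{1/\beta}$. The shape $(e^{-A\|v\|^2}-e^{-A})_+/(1-e^{-A})$ is a convex decreasing function of $\|v\|^{2\beta}$. By Jensen's inequality and \eqref{class}, $\|\delta\|_w^2$ is therefore at least $\rho^2$ times the value of $w$ at radius $V$. Also $c(w,\ell)^2\sim4\ell\|f\|_2^2\int w^2d\nu$, as in the proof of Corollary 1.

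Take $A$ large and $A/U^2=m/(4V^2)$. Up to a factor arbitrarily close to one, Theorem 1(b) then gives a delay of at most $d_T/e_{m,\beta}$, where
\[
e_{m,\beta}^2=v_m\,\frac{m+4\beta}{2(m+2\beta)}\Bigl(1+\frac{4\beta}m\Bigr)^{m/(2\beta)}\Bigl(\frac m{2\pi e}\Bigr)^{m/2}.
\]
\begin{center}
\begin{tabular}{ccccc}
\toprule
$(m,\beta)$&$(1,1)$&$(1,2)$&$(2,2)$&$(4,3)$\\
$e_{m,\beta}$&0.95&0.87&0.83&0.74\\
\bottomrule
\end{tabular}
\end{center}
These are lower bounds on the efficiency of a well scaled, truncated Gaussian weight. They support the expectation of \citet{lee19} that the shape has a moderate effect once the scale is right.

\section{Conclusion}

For smooth changes measured in L2, an optimal weight function exists. Its shape does not depend on the law of the series, and the resulting ECF monitor is first-order minimax among all stopping rules. The results are asymptotic, and we have not studied finite-sample calibration. We leave open the case $\beta\le m/2$ and the exact delay for an individual non-Markov pre-change law.

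\section{Appendix}

Constants $C$ may depend on $P$ and on the fixed parameters. All $o(\cdot)$ terms are uniform in the sense of Lemma 1.

Until the proof of Theorem 1, let $(n,U,\ell)$ be regular, and let $\Upsilon_j$ have density $f$ for $j\le T$ and density $f'$ for $t-n<j\le t$. Put $\bar n=nT/(n+T)$. Let $a_j=-\sqrt{\bar n}/T$ for $1\le j\le T$, $a_j=\sqrt{\bar n}/n$ for $t-n<j\le t$, and $a_j=0$ otherwise. Then $\sum a_j=0$ and $\sum a_j^2=1$. Set
\[
Z(\phi)=\sum_ja_j\{\phi(\Upsilon_j)-E\phi(\Upsilon_j)\},\qquad \Var Z(\phi)=\langle\phi,\Sigma\phi\rangle,
\]
where $\Sigma$ acts on $L^2(\R^m)$. Let $M_g$ be multiplication by $g$, and let $H$ be the Fourier multiplier with symbol $\sqrt w$. Let $\Phi_x\in L^2(\R^m)$ have Fourier transform $e^{iu'x}\sqrt{w(u)}$, so that $\langle\Phi_x,\Phi_y\rangle=W(x-y)$. Put
\[
S=\sum_ja_j(\Phi_{\Upsilon_j}-E\Phi_{\Upsilon_j}),\qquad Q=\|S\|_2^2-W(0),\qquad f_*=\frac{Tf'+nf}{n+T}.
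\]
The covariance operator of $S$ is $H\Sigma H$. With $\delta=f'-f$,
\begin{equation}\label{dec}
\Delta_{t,n}(w)=\bar n\|\delta\|_w^2+2\sqrt{\bar n}\,Z(H^2\delta)+Q .
\end{equation}

{\bf Lemma 2}. {\it We have $\|\Sigma\|\le C$ and $\|f\|_\infty\le\lambda\le C$. Under ${\cal H}_0$, $\|\Sigma\|\le\lambda+C/n$. The operator $\Xi=H(\Sigma-M_{f_*})H$ satisfies $|\tr\Xi|+\|\Xi\|_{\HS}=o(\sqrt N)$.}

\medskip
{\bf Proof}. By (A2) and successive conditioning, any $k$ distinct observations have a joint density bounded by $K^k$. Likewise, for $h\ge1$, $\Upsilon_{j+h}-\Upsilon_j$ has a density $p\le K^m$.

Let $\Gamma_{j,h}$ be the operator of the form $\Cov\{\phi(\Upsilon_j),\psi(\Upsilon_{j+h})\}$. Its norm is at most $K^m$. For $h\ge m$ it maps $L^1$ to $L^\infty$ with norm at most $K^{2m}$, and $L^\infty$ to $L^1$ with norm at most $C\alpha(h-m+1)$. The Riesz--Thorin theorem gives $\|\Gamma_{j,h}\|\le Ce^{-h/C}$. As $\sum_j|a_ja_{j+h}|\le1$, both $\|\Sigma\|$ and $\lambda$ are bounded. The bound under ${\cal H}_0$ follows from $|1-\sum_ja_ja_{j+h}|\le Ch/n$.

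Take $\phi(x)=\chi(x)\cos(v\sum_ix_i)$, with $\chi$ bounded and compactly supported, and let $v\to\infty$. By the Riemann--Lebesgue lemma all covariances at nonzero lags vanish, and $\sigma^2(\phi)/\|\phi\|_2^2\to\int\chi^2f/\int\chi^2$. Hence $\lambda\ge\|f\|_\infty$.

Since $\|E\Phi_{\Upsilon_j}\|_2\le C$, the terms with $h=0$ contribute $O(1)$ to the trace and Hilbert--Schmidt norm of $\Xi$. Let $h\ge1$. By Plancherel's theorem and the Lipschitz bound, $\|(1+U\|x\|)W\|_2\le C\sqrt N$. Splitting at $\|x\|=U^{-1/2}$ gives $\int p^2(1+U\|x\|)^{-2}dx\le CU^{-1/2}$. Therefore
\[
|\tr H\Gamma_{j,h}H|\le C+\int|W|p\le C\sqrt N\,U^{-1/4}.
\]
Next,
\[
\|H\Gamma_{j,h}H\|_{\HS}^2\le C+2\iint w(u)w(v)\bigl|Ee^{iu'\Upsilon_j+iv'\Upsilon_{j+h}}\bigr|^2d\nu\,d\nu\le CU^{m-1}.
\]
Here Plancherel's theorem is applied to the density of the $m+\min(h,m)$ distinct observations, and each remaining variable is integrated over $[-U,U]$. For $h\ge m$, the trace and the Hilbert--Schmidt norm are also at most $CN\alpha(h-m+1)$. Summing over $h$ gives the bound $C\sqrt N\,U^{-1/4}\log U$. \hfill$\Box$

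\medskip
{\bf Lemma 3}. {\it (a) $c(w,\ell)\asymp\gamma$.

(b) For $k\ge1$, $\sqrt k\,c(w,\ell)\le c(w,k\ell)\le k\,c(w,\ell)$.

(c) Let $\tilde c$ be \eqref{crit} computed with $\tilde\lambda$, $0\le\tilde f\le\tilde\lambda$ and $0\le\tilde w\le1$. If $\tilde\lambda\to\lambda$, $\|\tilde f-f\|_2\to0$ and $\|\tilde w-w\|_2/\|w\|_2\to0$, then $\tilde c/c\to1$ uniformly in $\ell$.

(d) $\sup_{w,\ell}|\hat c(w,\ell)/c(w,\ell)-1|\to0$ in probability.}

\medskip
{\bf Proof}. We have $\Lambda(\theta wf)\ge\theta^2N/C$, and $\Lambda(\theta wf)\le C\theta^2N$ for $\theta\le1/(2\lambda)$. This gives (a), on taking $\theta=\ell/(2\lambda\gamma)$ for the upper bound. The series for $\Lambda$ shows that
\begin{equation}\label{hom}
\Lambda(F/k)\le\Lambda(F)/k^2,\qquad k\ge1 .
\end{equation}
Replacing $\theta$ by $\theta/\sqrt k$ proves the first inequality in (b). The second is immediate.

For (c), put $F=wf$ and $\tilde F=\tilde w\tilde f$. Fix $\eta\in(0,1)$, and for $\theta<1/\lambda$ let $\theta'=(1-\eta)\theta$. Eventually $\theta'\max(\lambda,\tilde\lambda)\le1-\eta/2$, and then
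\[
|\Lambda(\theta'\tilde F)-\Lambda(\theta'F)|\le2\eta^{-1}\theta^2\|\tilde F-F\|_2\|\tilde F+F\|_2=o(\theta^2\|F\|_2^2).
\]
On the other hand, $\Lambda(\theta F)-\Lambda(\theta'F)\ge\eta\theta^2\|F\|_2^2/2$. So $\Lambda(\theta'\tilde F)\le\Lambda(\theta F)$, and $\tilde c\le c/(1-\eta)$. The reverse bound is symmetric.

For (d), note that by (A1) each sample mean and covariance used in $\tilde f$ and $\hat\lambda$ has mean squared error $O(T^{-1}\log T)$. The frequency region and the number of lags grow only logarithmically. So the stochastic errors vanish in $L^2$ and in Hilbert--Schmidt norm, respectively. The omitted lags are negligible in operator norm, by the proof of Lemma 2, and the frequency projections increase to the identity. Hence $\hat\lambda\to\lambda$ and $\|\tilde f-f\|_2\to0$ in probability, and (c) applies. \hfill$\Box$

\medskip
The next proof combines the Cantor-type blocking of \citet{merlevede09} with averaging over coverings, as in \citet{janson04}.

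\medskip
{\bf Lemma 4}. {\it If $\|\phi\|_\infty\le\sqrt n/\log^4n$, then
\[
\log Ee^{Z(\phi)}\le\frac12\Var Z(\phi)+C+C\,\frac{\|\phi\|_\infty\log^3n}{\sqrt n}\int\phi^2(f+f').
\]}

{\bf Proof}. Merge the training terms into $n$ consecutive groups of size at most $2T/n$. Then $Z(\phi)=\sum_{j=1}^{2n}Y_j$, where the $Y_j$ are centered, have mixing coefficients $\alpha'(k)\le Ce^{-k/K}$, and satisfy
\[
|Y_j|\le\mu:=4\|\phi\|_\infty/\sqrt n,\qquad EY_j^2\le v:=4n^{-1}\textstyle\int\phi^2(f+f')\le\mu^2 .
\]
Choose an even integer $q\asymp\log n$ such that $4\alpha'(qr/2)e^{2r}\le n^{-10}$ for all $r\ge2$. Put $B=\lfloor1/\mu\rfloor$ and $k_0=\lceil\log_2(2n)\rceil$.

Partition $\mathbb Z$ into alternating blocks and gaps. Each block has length $B$. The gap after block $i$ has length $q2^k$, where $k\le k_0$ is the largest exponent such that $2^k$ divides $i$. The pattern is periodic, and the proportion $p$ covered by blocks satisfies $1/p-1\le C\mu\log^2n\le1$. Shift the pattern uniformly at random over a period. Let $V_i$ be $1/p$ times the sum of the $Y_j$ in block $i$, so that $|V_i|\le2$. The average of $\sum_iV_i$ over shifts is $Z(\phi)$. By H\"older's inequality, $\log Ee^{Z(\phi)}$ is at most the average of $\log E\exp\sum_iV_i$.

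Any run of $r$ consecutive blocks, $2\le r\le2n$, contains a gap of length at least $qr/2$. Let $V'$ and $V''$ be the sums on its two sides. Since $Ee^{V'}\ge1$ and $Ee^{V''}\ge1$, the covariance inequality gives $Ee^{V'+V''}\le(1+n^{-10})Ee^{V'}Ee^{V''}$. After at most $2n$ such splits,
\[
\log E\exp\sum_iV_i\le1+\sum_i\bigl(\tfrac12EV_i^2+|EV_i^3|+CEV_i^4\bigr).
\]

Expand these moments. At a total cost $O(1)$, each expectation may be factorized wherever two successive indices differ by more than $q$. Suppose block $i$ contains $b_i\le1/\mu$ indices. The surviving terms contribute at most $Cb_iq^2\mu v$ to the third moment. They contribute at most $C(b_iq^3\mu^2v+b_i^2q^2v^2)\le Cb_iq^2\mu v$ to the fourth. Finally, the average of $\sum_iEV_i^2$ over shifts is
\[
\sum_{j,k}p^{-1}(1-|j-k|/B)_+\Cov(Y_j,Y_k)=\Var Z(\phi)+O(1+nqv\mu\log^2n).
\]
Adding these bounds proves the lemma. \hfill$\Box$

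\medskip
{\bf Lemma 5}. {\it Fix $A,\eta>0$. There is an event $G$ with $\Pr(G^c)\le n^{-2}e^{-2\ell}$ such that, whenever $0<\theta\le A\ell/\gamma$ and $\theta\max(\|\Sigma\|,\|f_*\|_\infty)\le1-\eta$,
\[
2\log E\bigl(e^{\theta Q/2};G\bigr)\le\Lambda(\theta wf_*)+o(\ell).
\]}

{\bf Proof}. Put $y=\ell\log n$, so that $N\le n\le T\le e^y$. Note that $\theta\le A$ and $\theta^2N\le A^2\ell$. By (A3) there is a ball $B$ of radius $e^{Cy}$ with $\Pr(\Upsilon_j\notin B)\le e^{-20y}$ for all $j$. Define $\tilde S$ like $S$, with $\Phi_x1_B(x)$ in place of $\Phi_x$. Both have norm at most $Cn$. So their covariance operators differ by $o(1)$ in trace norm. Also $\|\tilde S\|_2^2=\|S\|_2^2+o(1)$ when all the $\Upsilon_j$ used lie in $B$.

Let $h(x)=\langle\Phi_x,\tilde S\rangle=Z(W(x-\cdot)1_B)$. The functions $\phi=\pm\sqrt{y/N}\,W(x-\cdot)1_B$ have $\|\phi\|_2^2\le Cy$ and $\|\phi\|_\infty\le C\sqrt{Ny}$. By \eqref{reg} and Lemmas 2 and 4, $Ee^{Z(\phi)}\le e^{Cy}$. Hence
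\[
\Pr\{|h(x)|>C_1\sqrt{Ny}\}\le2e^{-(C_1-C)y}.
\]
The function $h$ has Lipschitz constant at most $Cn^3$, and $B$ has an $n^{-4}$-net of size $e^{Cy}$. Let $G$ be the event that all the $\Upsilon_j$ used lie in $B$ and that $\sup_B|h|\le2C_1\sqrt{Ny}$. For large $C_1$, $\Pr(G^c)\le e^{-4y}\le n^{-2}e^{-2\ell}$.

Let ${\cal W}$ be an isonormal Gaussian process on $L^2(\R^m)$, independent of the data. Put $g(x)=\sqrt\theta\,{\cal W}(\Phi_x)$, so that $Z(g1_B)=\sqrt\theta\,{\cal W}(\tilde S)$. This field has variance at most $C\theta N$, and $E_g|g(x)-g(x')|^2\le C\theta NU^2\|x-x'\|^2$. Dudley's bound gives $E_g\sup_B|g|\le C\sqrt{\theta Ny}$. Take $M=C_2\sqrt{\theta Ny}$ with $C_2$ large. On $G$, the Cameron--Martin formula gives
\[
E_g\bigl(e^{Z(g1_B)};\sup_B|g|\le M\bigr)
=e^{\theta\|\tilde S\|_2^2/2}\,{\Pr}_g\bigl(\sup_B|g+\theta h|\le M\bigr)\ge\tfrac12e^{\theta\|\tilde S\|_2^2/2}.
\]
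Integrate over the data, apply Lemma 4 for each fixed $g$, and then integrate over $g$. This yields
\[
E\bigl(e^{\theta\|S\|_2^2/2};G\bigr)\le C\det(\Id-A_1)^{-1/2},\qquad
A_1=\theta\Cov(\tilde S)+\theta\zeta HM_{f+f'}H,
\]
where $\zeta=CM\log^3n/\sqrt n$. By \eqref{reg}, $\zeta^2\le C\theta\ell/(\gamma\log^3n)$. Thus $\zeta=o(\ell/\gamma)$, and so $\zeta\to0$ and $\zeta\theta N=o(\ell)$.

Let $A_0=\theta HM_{f_*}H$, which has trace $\theta W(0)$. The Kato--Seiler--Simon inequality \citep[Theorem 4.1]{simon05} gives
\begin{equation}\label{kss}
\tr(HM_{\varphi}H)^k\le\int w^kd\nu\int\varphi^kdx\qquad(\varphi\ge0,\ k\ge1).
\end{equation}
Together with Lemma 2, it shows that $A_0$ and $A_1$ have operator norm at most $1-\eta/2$ and Hilbert--Schmidt norm $O(\sqrt\ell)$. It also shows that $\|A_1-A_0\|_{\HS}=o(\sqrt\ell)$ and $\tr(A_1-A_0)=o(\ell)$. Hence $|\tr A_1^k-\tr A_0^k|\le k(1-\eta/2)^{k-2}o(\ell)$ for $k\ge2$, and
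\[
-\log\det(\Id-A_1)=\sum_{k\ge1}\frac{\tr A_1^k}k=\theta W(0)+\sum_{k\ge2}\frac{\tr A_0^k}k+o(\ell).
\]
By \eqref{kss}, the last sum is at most $\Lambda(\theta wf_*)$. \hfill$\Box$

\medskip
{\bf Proof of Lemma 1}. (a) Here $\Delta_{t,n}(w)=Q$ and $f_*=f$. Write $c=c(w,\ell)$ and take a small $\eta'>0$. Choose $\theta_1<1/\lambda$ with $2\ell+\Lambda(\theta_1wf)\le(1+\eta')\theta_1c$. Then $\theta_1\le C\min(1,\gamma/N)\le C\ell/\gamma$. By Lemma 2, Lemma 5 applies to $\theta=(1-\eta')\theta_1$. For small $\eta'$,
\[
\theta(1+\eta)c-\Lambda(\theta wf)\ge(1+2\eta/3)\,2\ell ,
\]
and Markov's inequality gives the claim.

(b) Apply Lemma 5 with $\theta=\eta\ell/\gamma$ and $\eta$ small. Then $\Lambda(\theta wf_*)\le C\eta^2\ell$, with $C$ independent of $\eta$. By Jensen's inequality,
\[
E(Q_+;G)\le2\theta^{-1}\log\bigl(1+e^{C\eta^2\ell+o(\ell)}\bigr)\le(C\eta+o(1))\gamma .
\]
As $Q\le Cn^2$ and $\eta$ is arbitrary, $EQ_+=o(\gamma)$. Also $EQ=\tr\Xi=o(\gamma)$, so $E|Q|=o(\gamma)$. Finally $\Var Z(H^2\delta)\le C\|\delta\|_w^2$ and $\bar n\sim n$. The claim follows from \eqref{dec} and Lemma 3(a). \hfill$\Box$

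\medskip
{\bf Proof of Theorem 1}. (a) By Lemma 3(d), with probability tending to one all thresholds exceed $(1+\eps/2)c$. The grid contains $O(\log^5T)$ pairs that are ever active. Each is active at $O(2^kTn^{-1}\log T)$ times in $[2^kT,2^{k+1}T)$. By Lemma 1(a), the false alarm probability is at most
\[
o(1)+C\log^6T\sum_{k\ge0}\bigl(2^ke^{\sqrt{\log T}}\bigr)^{-\eps/4}\to0 .
\]

(b) By (a), $\Pr(\tau\le t_0)\to0$. Let $t$ be the first multiple of $\lceil n/\log T\rceil$ with $t\ge t_0+n+m-1$. Then $t\le t_0+n+n/\log T+m\le2t_0$, so $(n,w)$ is active at $t$ and $\log(t/n)\le\ell$. Lemmas 1(b) and 3(d) give $\Pr(\tau\le t)\to1$. \hfill$\Box$

\medskip
{\bf Proof of Theorem 2(a)}. The numerator in \eqref{delay} increases with $U$. Restricting the infimum to $R^2U^{-2\beta}\ge\eta\rho^2$ therefore costs at most a factor $1/(1-\eta)$. So the infimum is approached, within any fixed factor above one, at some $U\asymp\rho^{-1/\beta}$. In particular $d(\ell)\asymp\rho^{-2}\gamma$ with $N\asymp\rho^{-m/\beta}$.

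Suppose that $U\asymp\rho^{-1/\beta}$, $n\asymp d_T$ and $\ell\asymp\log T$. By \eqref{range}, $N$ is at least a positive power of $\log T$, so $\log n\le C\log N$. Moreover $n/(N\gamma)\asymp N^{2\beta/m-1}$, and the exponent is positive. Hence
\begin{equation}\label{fact}
(n,U,\ell)\text{ is regular},\qquad \log(T/n)=\ell_T+O(\log\log T).
\end{equation}
Since $w_{\beta,U}\ge1-\|u/U\|^{2\beta}$, every $\delta$ in \eqref{class} satisfies
\begin{equation}\label{signal}
\|\delta\|_{w_{\beta,U}}^2\ge\rho^2-R^2U^{-2\beta}.
\end{equation}
Take a nearly optimal $U$, and round $\beta$ and $U$ up to the grid. This preserves \eqref{signal}, and by Lemma 3(c) it changes $c$ by a factor $1+o(1)$. By \eqref{fact} and Lemma 3(b), Theorem 1(b) applies with a grid value $n\sim(1+5\eps/2)d_T$. \hfill$\Box$

\medskip
{\bf Proof of Theorem 2(b)}. Let $n=\lfloor(1-\eps)d_T\rfloor$. The function $d$ inherits the inequalities of Lemma 3(b). So there is $J$ with $d(J)=n$, and it satisfies $J\asymp\ell_T$ and $J\le(1-\eps)\ell_T$. By \eqref{crit} and \eqref{delay},
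\begin{equation}\label{J}
\theta n(\rho^2-R^2U^{-2\beta})-\Lambda(\theta w_{\beta,U}f)\le2J\qquad(0<\theta<1/\lambda,\ U>0).
\end{equation}
As in \citet{lai98}, choose $t_0\le(L+1)T$ among $T,T+n,\dots$ such that
\begin{equation}\label{t0}
P(t_0<\tau_T\le t_0+n)\le n/(LT)=e^{-(1+o(1))\ell_T}.
\end{equation}
Fix a small $\eta>0$ and put $\kappa=1+\eta$. We construct a mixture of alternatives whose Kullback--Leibler divergence from $P$ is little more than $J$.

\smallskip
\emph{Step 1: Markov alternatives.} For a function $g$ on $\R^m$, let $\bar g$ be its integral over the last coordinate. Call $g$ \emph{balanced} if its integral over the first coordinate is the same function of $m-1$ variables. For a balanced density $g$ with $f/2\le g\le2f$, define $P_g$ as follows. The series follows $P$ up to $t_0$, and then continues as an independent stationary Markov chain with transition density $g/\bar g$.

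By (A4), all conditional densities lie between $f_1/C$ and $Cf_1$. Doeblin's condition then gives geometric uniform mixing, with constants depending only on $P$. So $P_g$ satisfies (A1)--(A3) for large $K$. Divergences below refer to the observations up to time $t=t_0+n+m-1$, which include $n$ complete post-change vectors.

\smallskip
\emph{Step 2: a smooth direction.} Put $V(\delta)=\int\delta^2/f-\int\bar\delta^2/\bar f$. We claim that there is a balanced $\delta_*\in C_c^\infty(O^m)$ with
\begin{equation}\label{star}
\textstyle\int\delta_*=0,\qquad\|\delta_*\|_2=1,\qquad V(\delta_*)\le\kappa/\lambda .
\end{equation}
Take $\phi$ with $\|\phi\|_2=1$ and $\sigma^2(\phi)>\lambda/\kappa$. By uniform mixing, the long-run covariance $\sigma(\cdot,\cdot)$ is a bounded form on $L^2(f)$. So $\sigma(\phi,\psi)=\int\psi\delta$ for some $\delta\in L^2(1/f)$ and all $\psi$. Constants and functions $k(x_1,\dots,x_{m-1})-k(x_2,\dots,x_m)$ have zero long-run variance. Hence $\delta$ is balanced and has integral zero.

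For $\psi=\delta/f-\bar\delta/\bar f$, the $\psi(\Upsilon_j)$ are martingale differences. Thus $\sigma^2(\psi)=V(\delta)=\int\psi\delta=\sigma(\phi,\psi)$, and the Cauchy--Schwarz inequality gives $V(\delta)\le\sigma^2(\phi)$. Also $\|\delta\|_2\ge\int\phi\delta=\sigma^2(\phi)$. Therefore $V(\delta)/\|\delta\|_2^2<\kappa/\lambda$.

It remains to smooth $\delta$. Let $\Pi_k$ be orthogonal projections in $L^2(1/f_1)$ onto finite-dimensional subspaces of $C_c^\infty(O)$, increasing to the identity. Fix $b\in C_c^\infty(O)$ with integral one, and put $\Pi_k'g=\Pi_kg+b\int(g-\Pi_kg)$. These operators preserve integrals and converge strongly to the identity. Applying $\Pi_k'$ in every coordinate keeps $\delta$ balanced with integral zero, and approximates it in $L^2(1/f)$. Since $V$ and $\|\cdot\|_2$ are continuous on that space, normalizing gives \eqref{star}.

\smallskip
\emph{Step 3: the energy profile.} Let $\theta_0=1/(\kappa\lambda)$. Maximize
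\[
F(\theta,U)=\theta n(\kappa\rho^2-\kappa^{-1}R^2U^{-2\beta})-\Lambda(\theta w_{\beta,U}f)
\]
over $0<\theta\le\theta_0$ and $U>0$. The supremum is positive, and it is attained because the sets $\{F\ge x\}$ with $x>0$ are compact. Apply \eqref{J} at $(\theta/k,\kappa^{1/\beta}U)$ with $k=\kappa^{1+m/\beta}\le\kappa^3$. Since $\Lambda(\theta w_{\beta,U}f)$ is proportional to $U^m$, \eqref{hom} gives $F\le2\kappa^6J$.

From now on, $(\theta,U)$ is a maximizer, $N=U^m$, $w=w_{\beta,U}$ and
\[
s(x,u)=\frac{\theta w(u)f(x)^2}{1-\theta w(u)f(x)} .
\]
Differentiate $F$ in the coordinates $(\theta,\theta U^{-2\beta})$. With double integrals taken with respect to $dx\,d\nu$, we get
\begin{equation}\label{kkt}
\iint\|u\|^{2\beta}s=nR^2/\kappa,\qquad{\cal E}:=n\kappa\rho^2-\iint s\ge0,
\end{equation}
and ${\cal E}=0$ unless $\theta=\theta_0$. Put $\omega(y)=y-\log(1+y)$. Substituting \eqref{kkt} into $F$ gives
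\begin{equation}\label{cost}
\theta_0{\cal E}+\iint\omega(s/f)=F(\theta,U)\le2\kappa^6J .
\end{equation}
Since $s\asymp\theta wf^2$, these relations imply
\begin{equation}\label{sizes}
\theta N/n\asymp U^{-2\beta}\le C\rho^2,\qquad\theta^2N\le CJ .
\end{equation}
In particular $U\to\infty$.

\smallskip
\emph{Step 4: the prior.} Take finitely many disjoint closed cubes $I\subset O^m$ with edges parallel to the axes, and put $f_I=\min_If$. On an edge $[x_0,x_0+h]$, take a smooth $0\le\chi\le1$ supported in its interior. For $j\ge1$ form the function
\[
\chi(x)\bigl\{\sqrt{2/h}\cos(\pi j(x-x_0)/h)-c_j\bigr\},
\]
with $c_j$ chosen to make its integral zero. These functions have Gram matrix at most $\Id$. Indeed, if $c=\int\chi p/\int\chi$, then $\int\chi^2(p-c)^2\le\int\chi(p-c)^2\le\int\chi p^2$.

Let $e_{I,j}$, $j\in\mathbb N^m$, be the tensor products of these functions on $I$. Let $\chi_I$ be the product of the cut-offs, and put $u_{I,j}=\pi j/h$. The $e_{I,j}$ again have Gram matrix at most $\Id$, and they integrate to zero in each coordinate. Let $s_{I,j}$ be the value of $s$ at $u_{I,j}$, with $f(x)$ replaced by $f_I$. Only $O(N)$ of these values are nonzero. With independent standard normal $\xi_{I,j}$, set
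\[
\delta_0=\sqrt{{\cal E}/n}\,\delta_*,\qquad
\delta_1=n^{-1/2}\sum\sqrt{s_{I,j}}\,\xi_{I,j}\,e_{I,j},\qquad\delta=\delta_0+\delta_1 .
\]

Each $e_{I,j}$ is $\chi_I$ times a trigonometric polynomial with at most $3^m$ bounded terms, whose frequencies have norm at most $\|u_{I,j}\|$. Since $\hat\chi_I$ decays rapidly, $|e_{I,j}|_\beta^2\le\|u_{I,j}\|^{2\beta}+o(U^{2\beta})$. Also $\|e_{I,j}\|_2^2\to|I|^{-1}\int\chi_I^2$ as $\min_ij_i\to\infty$.

Choose the cubes and cut-offs, independently of $T$, so that $f$ is nearly constant on each cube and $\sum_If_I^2\int\chi_I^2$ is close to $\int f^2$. Sums over $j$ are Riemann sums for $|I|\int\cdot\,d\nu$. They converge uniformly in $\theta\le\theta_0$, because $s/\theta$ and $\omega(s/f)/\theta^2$ extend continuously to $\theta=0$. As $s$ and $s/f$ increase with $f$, for large $T$ we obtain
\[
nE\|\delta_1\|_2^2\ge(1-\eta/3)\iint s,\qquad E|\delta_1|_\beta^2\le R^2/\kappa+o(1),
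\]
\begin{equation}\label{riem}
\sum\omega(s_{I,j}/f_I)\le(1+o(1))\iint\omega(s/f).
\end{equation}

As quadratic forms in $\xi$, $\|\delta_1\|_2^2$ and $|\delta_1|_\beta^2$ have operator norms at most $C\theta/n=o(\rho^2)$ and $CU^{2\beta}\theta/n=o(1)$. The second bound follows from Leibniz's rule for integer orders, and by interpolation for other orders. The standard deviations of the two forms are therefore $o(\rho^2)$ and $o(1)$. Moreover $\Var\langle\delta_0,\delta_1\rangle=o(\rho^4)$ and $|\delta_0|_\beta=O(\rho)$. By \eqref{kkt}, $\delta$ satisfies \eqref{class} with probability tending to one.

By \eqref{sizes}, $\Var\delta_1(x)\le CU^{-2\beta}$, and the gradient of $\delta_1$ has variance at most $CU^{2-2\beta}$. Put $\zeta=U^{-\beta}\log U$. By Dudley's bound and Gaussian concentration, the event $\|\delta_1\|_\infty\le\zeta$ fails with probability $O(U^{-k})$ for every $k$. Let $\pi$ be the law of $\xi$ conditioned on this event. It is symmetric, and $E_\pi\xi\xi'=\Id+O(U^{-k})$. All perturbations are supported in a fixed compact subset of $O^m$, so Step 1 applies for large $T$. Put
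\[
f_0=f+\delta_0,\qquad P_0=P_{f_0},\qquad P_\xi=P_{f_0+\delta_1},\qquad\bar P=E_\pi P_\xi .
\]

\smallskip
\emph{Step 5: the divergence.} Let $b(x)$ be the vector with entries $\sqrt{s_{I,j}}\,e_{I,j}(x)/f_0(x)$. Put
\[
\phi=\delta_1/f_0=n^{-1/2}\xi'b,\qquad A=\int bb'f_0,\qquad Y=n^{-1/2}\sum_jb(\Upsilon_j),
\]
where the sum is over the $n$ post-change vectors. Then $\|\phi\|_\infty\le C\zeta$ and $A\le(1+o(1))\,\mathrm{diag}(s_{I,j}/f_I)$. Since $\bar\delta_1=0$, we have $dP_\xi/dP_0=\prod_j\{1+\phi(\Upsilon_j)\}$. Hence
\begin{equation}\label{kl1}
E_\pi\mathrm{KL}(P_\xi\|P_0)=nE_\pi\int f_0(1+\phi)\log(1+\phi)\le\tfrac12(1+C\zeta)\tr A+o(1).
\end{equation}

Under $P_\xi$ we have $EY=A\xi$, and we claim that $\Cov(Y)\le(1+C\zeta)A$. Let $\psi=v'b$. Then $\Var\psi(\Upsilon_j)\le(1+C\zeta)v'Av$. The conditional mean of $\psi(\Upsilon_j)$ given the past vanishes under $P_0$. Under $P_\xi$ it therefore equals the $P_0$-conditional mean of $\psi\phi$, which has L2 norm at most $C\zeta(v'Av)^{1/2}$. By uniform mixing, the covariance at lag $h\ge1$ is at most $C\zeta e^{-h/C}v'Av$ in absolute value. This proves the claim.

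Let ${\cal M}$ be the mutual information between $\xi$ and the data. For any conditional density $q$, we have ${\cal M}\ge E\log\{q(\xi|Y)/\pi(\xi)\}$ \citep{barber03}. Take $q$ to be normal with mean $(\Id+A)^{-1}Y$ and covariance $(\Id+A)^{-1}$. The moments of $Y$ then give
\begin{align*}
{\cal M}&\ge\tfrac12\log\det(\Id+A)+E\bigl\{\xi'Y-\tfrac12\xi'A\xi-\tfrac12Y'(\Id+A)^{-1}Y\bigr\}-o(1)\\
&\ge\tfrac12\log\det(\Id+A)-C\zeta\tr A-o(1).
\end{align*}
Since $\beta>m/2$, \eqref{sizes} gives $\zeta\tr A\le C\zeta\theta N=o(\theta\sqrt N)=o(J)$. Now $\mathrm{KL}(\bar P\|P_0)$ equals the left side of \eqref{kl1} minus ${\cal M}$. By \eqref{riem} and the monotonicity of $\omega$,
\[
\mathrm{KL}(\bar P\|P_0)\le\tfrac12\tr\omega(A)+o(J)\le\tfrac12\iint\omega(s/f)+o(J).
\]

By the symmetry of $\pi$, each post-change vector has density $f_0$ under $\bar P$. The first $m-1$ post-change observations contribute $O(1)$ to $\log(dP_0/dP)$. So a Taylor expansion and \eqref{star} give
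\[
\bar E\log\frac{dP_0}{dP}=O(1)+n\{\mathrm{KL}(f_0\|f)-\mathrm{KL}(\bar f_0\|\bar f)\}
\le O(1)+\tfrac12(\kappa^2+o(1))\theta_0{\cal E}.
\]
Adding the last two bounds and using \eqref{cost}, we obtain
\begin{equation}\label{kl}
\mathrm{KL}(\bar P\|P)\le(\kappa^8+o(1))J .
\end{equation}

\smallskip
\emph{Step 6: conclusion.} Let ${\cal L}=\log(d\bar P/dP)$. We use the ECF test itself to show that ${\cal L}$ is rarely much below $J$. Put $\ell=(1-\eta)J$. Then $d(\ell)\le\sqrt{1-\eta}\,n$. So some $U_1\asymp\rho^{-1/\beta}$ satisfies
\[
n(\rho^2-R^2U_1^{-2\beta})\ge(1+\eta/3)\,c(w_{\beta,U_1},\ell).
\]
Let $E_1$ be the event $\Delta_{t,n}(w_{\beta,U_1})>(1+\eta/4)c(w_{\beta,U_1},\ell)$. By \eqref{fact}, \eqref{signal}, Step 4 and Lemma 1, we have $P(E_1)\le e^{-\ell}$ and $\bar P(E_1)\to1$. Hence
\[
\bar P\{{\cal L}\le(1-2\eta)J\}\le\bar P(E_1^c)+e^{-\eta J}\to0 .
\]
Also $\bar E{\cal L}_+\le\mathrm{KL}(\bar P\|P)+1$. Together with \eqref{kl}, this implies
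\[
\bar P\{{\cal L}>(1+\eps)J\}\le(\kappa^8-1+2\eta)/\eps+o(1).
\]
Since $(1+\eps)J\le(1-\eps^2)\ell_T$, \eqref{t0} now gives
\[
\bar P(t_0<\tau_T\le t_0+n)\le\bar P\{{\cal L}>(1+\eps)J\}+\frac{e^{(1+\eps)J}n}{LT}
\le\frac{\kappa^8-1+2\eta}{\eps}+o(1).
\]
The mixture gives mass $1-o(1)$ to ${\cal A}_T$, so the infimum in the theorem obeys the same bound. Letting $\eta\to0$ completes the proof. \hfill$\Box$

\medskip
{\bf Proof of Corollary 1}. As in the proof of Theorem 2(a), it suffices to consider $U\asymp\rho^{-1/\beta}$.

(a) We always have $c\ge2\lambda\ell$. If $N=o(\ell)$, taking $\theta$ close to $1/\lambda$ gives $c\sim2\lambda\ell$. Now take $U\rho^{1/\beta}$ large, and note that $\ell_T\sim\log T$.

(b) We have $\Lambda(\theta wf)\ge\frac12\theta^2\|f\|_2^2\int w^2d\nu$, with asymptotic equality as $\theta\to0$. If $\ell=o(N)$, this gives $c^2\sim4\ell\|f\|_2^2\int w^2d\nu$. Moreover
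\[
\int w_{\beta,U}^2\,d\nu=\frac{v_mU^m}{(2\pi)^m}\,\frac{8\beta^2}{(m+2\beta)(m+4\beta)} .
\]
The ratio $U^{m/2}/(\rho^2-R^2U^{-2\beta})$ is minimized at $U_*$, and substitution gives the formula. \hfill$\Box$

\end{document}
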